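\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{tho}{Theorem}[section]
\newtheorem{lemm}[tho]{Lemma}
\newtheorem{coro}[tho]{Corollary}
\theoremstyle{definition}
\newtheorem{de}{Definition}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\La}{\Rightarrow}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\UC}{\mathcal{UC}}
\newcommand{\HH}{\mathit{HH}}
\newcommand{\elab}{\mathit{elab}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\Pl}{\mathit{Pl}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\tk}[1]{\langle #1\rangle}
\newcommand{\nf}{{\sim}}

\title{Model-Theoretic Completeness for Constraint Logic Programming\\ with First-Order Hereditary Harrop Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

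\begin{document}
\maketitle

\begin{abstract}
The scheme $\HH(\cC)$ of Leach, Nieva and Rodr\'{\i}guez-Artalejo adds constraints to first-order hereditary Harrop formulas. Its completeness theorem refers to a calculus of uniform proofs, which cannot reason by cases on constraints and so misses logical consequences of very simple programs. We prove completeness with respect to logical consequence itself, in the usual Kripke semantics. For every constraint system given by a first-order theory, intuitionistic or classical, we present a procedure without backtracking such that, in every fair derivation, each correct answer entails a single computed answer. If the theory satisfies independence of premise and proves that two distinct elements exist, the original procedure also covers every satisfiable correct answer by a single computed one, after a linear translation of the program and the goal. We show too that the original completeness theorem holds for such a constraint system exactly when independence of premise does. Finally, our procedure is complete for a fixed constraint structure of finite signature if and only if that structure is recursively saturated. Otherwise, validity at some tuple of elements is $\Pi^1_1$-hard relative to the constraints true of that tuple.

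\medskip
\noindent{\bf keywords:} constraint systems, hereditary Harrop formulas, goal solving, Kripke models, recursive saturation.
\end{abstract}

\section{Introduction}\label{Intro}

A completeness theorem for a logic programming language says that every correct answer is covered by what the language computes. Its strength depends on which answers count as correct. In Constraint Logic Programming ({\em CLP}) \citep{JL87}, correctness means logical consequence from the program and the constraint theory. \citet{Mah87} proved that each correct answer entails a finite disjunction of computed answers.

Hereditary Harrop formulas \citep{MNPS91,Nad93} allow implications and universal quantifiers in goals, and read them intuitionistically. \citet*{LNR} combined them with a constraint system $\cC$ in the language $\HH(\cC)$. They defined a calculus $\UC$ of uniform proofs and a goal solving procedure, which we call the {\em prenex procedure}. Their main result (Theorem 5.5 in that paper) is the following statement.
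\begin{quote}
$(\star)$\quad If $R_0$ is a satisfiable constraint and $\Delta;R_0\vdash_{\UC}G$, then some resolution of the goal $G$ from the program $\Delta$ has an answer $R$ with $R_0\vdash_\cC R$.
\end{quote}
Only one computed answer is needed here. As its authors point out, this is because $\UC$-provability is narrower than logical consequence, even for Horn clauses.

The aim of this paper is to obtain a single computed answer under the hypothesis of logical consequence. The following program and goal over the system $\cR$ of real constraints, called the {\em abs example} below, show what has to be added.
\[
\begin{array}{l}
\Delta\equiv\{\forall x(x\geq 0\La \mathit{abs}(x,x)),\ \ \forall x(x<0\La \mathit{abs}(x,-x))\}\\
G\equiv\forall x\exists y\,\mathit{abs}(x,y)
\end{array}
\]
The goal follows intuitionistically from $\Delta$ and the valid constraint $\forall x(x\geq0\vee x<0)$. A resolution must commit to one clause, and is then left with $\forall x(x\geq 0)$ or with $\forall x(x<0)$. So no answer is computed, and taking disjunctions of computed answers, as in Maher's theorem, does not help. The cases have to be joined inside the scope of the universal quantifier.

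We work with constraint systems given by a first-order theory $T$ over intuitionistic logic, with all first-order formulas allowed as constraints. Classical theories are a special case. We write $\Delta;R\models_\cC G$ when $G$ follows from $T$, $\Delta$ and $R$ in all Kripke structures. Our results are these.
\begin{enumerate}
\item There is a goal solving procedure without don't know choices which computes only correct answers, and such that whenever $\Delta;R_0\models_\cC G$, {\em every} fair derivation reaches an answer entailed by $R_0$ (Theorems \ref{sound} and \ref{complete}).
\item Statement $(\star)$ needs a hypothesis that its original formulation omits. It holds for $\cC$ if and only if $\cC$ satisfies independence of premise, as all classical systems do (Theorem \ref{ip}). If $\cC$ satisfies this principle and proves that two distinct elements exist, then $\vdash_\UC$ can be replaced by $\models_\cC$ in $(\star)$, provided the prenex procedure is run on a linear, logically equivalent translation of $\Delta$ and $G$ (Theorem \ref{prenex}).
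\item Let correctness refer instead to one intended structure $M$ of finite signature. Then our procedure is complete exactly when $M$ is recursively saturated. In all other cases no effective procedure is sound and complete for $M$, even with an oracle for constraints (Theorem \ref{dich}).
\end{enumerate}

Technically, we unfold a goal into an increasing chain of constraints and use saturation to show that the finite stages suffice. This method comes from the work of \citet{Kun87} on the program completion of \citet{Cla78}. We combine it with the idea, due to \citet{Mil89}, of taking programs as the worlds of a Kripke model. The third result is a counterpart for $\HH(\cC)$ of the known connection between recursive saturation and resplendency \citep{BS76}.

Section \ref{Exampl} gives further examples, and Section \ref{Syntax} fixes the syntax. Section \ref{Sem} characterizes correct answers by means of unfoldings. Section \ref{Solve} presents the new procedure and then returns to the prenex one. Section \ref{Dom} treats intended domains, and Section \ref{Concl} discusses related work. Three routine proofs are deferred to the Appendix.

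\section{Examples}\label{Exampl}

Each of the following examples illustrates one of the three results. Equality constraints are written $t\approx t'$.

\begin{ex}[A hypothetical covering query]\label{cover}
A station serves the points of a line within distance 1. We ask where two stations should be built in order to serve the segment $[0,3]$.
\[
\begin{array}{l}
\Delta\equiv\{\forall x\forall c(\mathit{station}(c)\wedge(x-c)^2\leq1\La\mathit{served}(x))\}\\
G\equiv \mathit{station}(a)\La(\mathit{station}(b)\La\forall x(0\leq x\leq3\La\mathit{served}(x)))
\end{array}
\]
The prenex procedure has to use the same station for all $x$, and it fails. The procedure of Section \ref{Solve} terminates with an answer equivalent to
\[
\forall x(0\leq x\leq 3\La (x-a)^2\leq1\vee(x-b)^2\leq1).
\]
In $\cR$ this simplifies to $(a\leq1\wedge2\leq b\leq a+2)\vee(b\leq1\wedge2\leq a\leq b+2)$. \hfill$\Box$
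\end{ex}

\begin{ex}[A witness that depends on an assumption]\label{noip}
Let $q$ be a unary constraint predicate. Take a Kripke structure with two worlds $w_0<w_1$ and domains $\{0\}$ and $\{0,1\}$, in which $q$ holds only of $1$ at $w_1$. The sentences forced at $w_0$ define a constraint system. It is decidable and meets all the requirements of \citet{LNR}. Let
\[
\Delta\equiv\{\forall x(q(x)\La p(x))\},\qquad G\equiv(\exists x\,q(x))\La\exists x\,p(x).
\]
Then $\Delta;\top\vdash_\UC G$. The prenex procedure moves the second quantifier in front of the assumption, so any answer would entail $\exists y((\exists x\,q(x))\La q(y))$. This sentence is not forced at $w_0$. Hence $(\star)$ fails for this system; the details are in the proof of Theorem \ref{ip}. \hfill$\Box$
\end{ex}

\begin{ex}[The intended domain]\label{arch}
Over $\cR$, let
\[
\Delta\equiv\{\forall x(x\leq0\La\mathit{fin}(x)),\ \forall x(\mathit{fin}(x-1)\La\mathit{fin}(x))\},\qquad G\equiv\forall x\,\mathit{fin}(x).
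\]
The goal follows from the program if variables range over the real numbers. It does not follow if they range over a non-Archimedean real closed field. Thus, once goals contain $\forall$, success of a closed goal in the intended structure differs from success in all models of its theory. \hfill$\Box$
\end{ex}

\section{Hereditary Harrop Formulas with Constraints}\label{Syntax}

Fix a countable, effectively given signature $\Sigma$. Fix also countably many {\em program predicates} of each arity, outside $\Sigma$. Formulas are built with $\top,\bot,\wedge,\vee,\La,\exists,\forall$ and $\approx$, and are identified up to renaming of bound variables. We write $\neg F$ for $F\La\bot$. The symbol $\vdash$ denotes derivability in intuitionistic first-order logic with equality, and ``equivalent'' refers to $\vdash$ unless we say otherwise.

A {\em constraint} is any $\Sigma$-formula. A {\em constraint system} $\cC$ is given by a set $T$ of $\Sigma$-sentences, and $\Gamma\vdash_\cC C$ means $T\cup\Gamma\vdash C$. A constraint is {\em satisfiable} if its existential closure is derivable from $T$. We call $\cC$ {\em classical} if $\vdash_\cC C\vee\neg C$ for all constraints $C$. In that case $\vdash_\cC$ is classical consequence from $T$.

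\citet{LNR} also allow smaller constraint languages, for instance without disjunction, which we do not treat. Their three main systems (Herbrand terms, feature trees and $\cR$) are classical systems in our sense.

\begin{de}
An {\em atom} $A$ is a formula $p(\bar t)$, where $p$ is a program predicate. {\em Clauses} $D$ and {\em goals} $G$ are generated by
\[
\begin{array}{l}
D::=A\mid D_1\wedge D_2\mid G\La A\mid\forall xD\\
G::=A\mid C\mid G_1\wedge G_2\mid G_1\vee G_2\mid D\La G\mid C\La G\mid\exists xG\mid\forall xG.
\end{array}
\]
A {\em program}, written $\Delta$ or $\Theta$, is a finite set of clauses.
\end{de}

The {\em elaboration} of a clause is given by $\elab(A)=\{\top\La A\}$, $\elab(G\La A)=\{G\La A\}$, $\elab(D_1\wedge D_2)=\elab(D_1)\cup\elab(D_2)$ and $\elab(\forall xD)=\{\forall xD'\mid D'\in\elab(D)\}$. Each clause is equivalent to the conjunction of its elaboration. For a program we take the union over its clauses.

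\begin{de}
The {\em bodies} for an atom $p(\bar t)$ in $\Delta$ are the goals $\exists\bar x(\bar s\approx\bar t\wedge G)$ such that $\forall\bar x(G\La p(\bar s))\in\elab(\Delta)$, with $\bar x$ chosen not to occur in $\bar t$.
\end{de}

Here $\bar s\approx\bar t$ is the conjunction of the componentwise equations. An atom $A$ has finitely many bodies in $\Delta$, and $\Delta,B\vdash A$ for each of its bodies $B$.

\section{Kripke Semantics}\label{Sem}

In this section we define correct answers without reference to a calculus. We then show that each of them entails a finite unfolding of the goal.

\subsection{Correct answers}

A {\em Kripke structure} $K$ has a preordered set of worlds and nonempty domains $K_w$ that grow along the preorder. The interpretations of the symbols are preserved along the preorder, and $\approx$ is a congruence at each world. Forcing, $w\Vdash F$, is defined as usual for closed formulas with parameters from $K_w$. We use Kripke's completeness theorem: $\Gamma\vdash F$ holds iff every world that forces $\Gamma$ under a valuation forces $F$ under it \citep[Ch.~2]{TvD88}.

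\begin{de}
A constraint $R$ is a {\em correct answer} for $\Delta$ and $G$, written $\Delta;R\models_\cC G$, if in every Kripke structure each world that forces $T$, $\Delta$ and $R$ under a valuation forces $G$ under it. Equivalently, $T,\Delta,R\vdash G$.
\end{de}

There is also a natural semantics in which the constraint domain stays fixed.

\begin{de}
Let $M$ be a classical $\Sigma$-structure. A Kripke structure is {\em over $M$} if each world has the domain of $M$ and interprets $\Sigma$ and $\approx$ as $M$ does. For $\bar a$ in $M$, we write $\Delta\models_MG\,[\bar a]$ if, in all Kripke structures over $M$, each world that forces $\Delta(\bar a)$ forces $G(\bar a)$.
\end{de}

In a structure over $M$, a constraint is forced exactly when it is true in $M$.

\subsection{Unfoldings}

\begin{de}
The constraint $U_n(\Delta,G)$ is defined by recursion on $n$ and, for fixed $n$, on $G$:
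\[
\begin{array}{lcll}
U_n(\Delta,C)&=&C\\
U_n(\Delta,G_1\circ G_2)&=&U_n(\Delta,G_1)\circ U_n(\Delta,G_2)&(\circ\in\{\wedge,\vee\})\\
U_n(\Delta,D\La G)&=&U_n(\Delta\cup\{D\},G)\\
U_n(\Delta,C\La G)&=&C\La U_n(\Delta,G)\\
U_n(\Delta,Qx\,G)&=&Qx\,U_n(\Delta,G)&(Q\in\{\exists,\forall\},\ x\mbox{ not free in }\Delta)\\
U_0(\Delta,A)&=&\bot\\
U_{n+1}(\Delta,A)&=&\bigvee_B U_n(\Delta,B)&(B\mbox{ a body for }A\mbox{ in }\Delta).
\end{array}
\]
\end{de}

The equations agree on compound constraints. The empty disjunction is $\bot$, and we disregard the order and repetition of the disjuncts in the last line. ``Induction on $(n,G)$'' will mean induction along this recursion, for all programs at once. The next lemma is proved in the Appendix.

\begin{lemm}\label{basic}
For all $n$, $\Delta$ and $G$:
\begin{enumerate}
\item The free variables of $U_n(\Delta,G)$ are free in $\Delta$ or $G$, and $U_n(\Delta\sigma,G\sigma)$ is equivalent to $U_n(\Delta,G)\sigma$ for every substitution $\sigma$.
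\item If $n\leq m$ and $\Delta\subseteq\Delta'$, then $U_n(\Delta,G)\vdash U_m(\Delta',G)$.
\item $\Delta,U_n(\Delta,G)\vdash G$.
\end{enumerate}
\end{lemm}

The lemma also applies to formulas with parameters, since these can be treated as extra constants.

\subsection{The canonical expansion}

A classical structure is {\em recursively saturated} if it realizes every recursively enumerable (r.e.) set of formulas, in finitely many free variables and parameters, whose finite subsets it realizes. Every structure has an $\omega$-saturated, hence recursively saturated, elementary extension \citep{CK90}.

A Kripke $\Sigma$-structure can be viewed as a classical structure with one sort for worlds and one for elements. It carries the preorder, the relation $a\in K_w$, and the symbols of $\Sigma$ and $\approx$, each with an extra world argument. Function values outside $K_w$ are chosen arbitrarily. Being a Kripke structure is then a first-order property. For each constraint $C$, the relation $w\Vdash C(\bar a)$ is defined by a first-order formula computable from $C$. We call $K$ recursively saturated if this two-sorted structure is.

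The first lemma shows that saturation makes the depth of unfolding uniform.

\begin{lemm}[Uniform Depth]\label{unif}
Let $K$ be a recursively saturated Kripke $\Sigma$-structure and $w$ a world. Let $\Theta$ be a closed program, $C(x)$ a constraint and $G(x)$ a goal, all with parameters from $K_w$. Suppose that for all $v\geq w$ and $a\in K_v$ with $v\Vdash C(a)$ there is an $n$ such that $v\Vdash U_n(\Theta,G(a))$. Then one $n$ serves for all such $v$ and $a$.
\end{lemm}
\begin{proof}
Consider the following conditions on $v$ and $x$:
\[
w\leq v,\qquad x\in K_v,\qquad v\Vdash C(x),\qquad v\nVdash U_n(\Theta,G(x))\quad(n\in\mathbb N).
\]
They form an r.e.\ set of formulas with finitely many parameters. By the hypothesis and Lemma \ref{basic}(1), this set is not realized. So some finite subset is not realized. By Lemma \ref{basic}(2), any $n$ that bounds the indices in this subset has the required property.
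\end{proof}

\begin{de}
The {\em canonical expansion} $K^*$ of a Kripke $\Sigma$-structure $K$ has as worlds the pairs $(w,\Theta)$, where $\Theta$ is a closed program with parameters from $K_w$. We put $(w,\Theta)\leq(w',\Theta')$ iff $w\leq w'$ and $\Theta\subseteq\Theta'$. The domain at $(w,\Theta)$, and the interpretation of $\Sigma$ and $\approx$, are those at $w$. For program predicates,
\[
(w,\Theta)\Vdash p(\bar a)\quad\mbox{iff}\quad w\Vdash U_n(\Theta,p(\bar a))\mbox{ for some }n.
\]
\end{de}

This interpretation is monotone by Lemma \ref{basic}(2). By Lemma \ref{basic}(1) it respects $\approx$, and the displayed equivalence also holds with closed terms in place of $\bar a$. Moreover, $(w,\Theta)\Vdash C$ iff $w\Vdash C$, for every constraint $C$. This follows by induction on $C$, because the first components of the worlds above $(w,\Theta)$ are exactly the worlds above $w$.

\begin{lemm}[Truth]\label{truth}
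Let $K$ be recursively saturated and let $(w,\Theta)$ be a world of $K^*$. For closed $D$ and $G$ with parameters from $K_w$:
\begin{enumerate}
\item If $D\in\Theta$, then $(w,\Theta)\Vdash D$.
\item If $(w,\Theta)\Vdash G$, then $w\Vdash U_n(\Theta,G)$ for some $n$.
\end{enumerate}
\end{lemm}
\begin{proof}
We prove both items for all worlds, by simultaneous induction on the number of connectives and quantifiers in $D$ or $G$. Lemma \ref{basic}(1) is used whenever a parameter replaces a variable.

1. It suffices to show that each $\forall\bar x(G'\La p(\bar s))\in\elab(D)$ is forced. Let $(w',\Theta')\geq(w,\Theta)$, let $\bar a$ be in $K_{w'}$, and suppose $(w',\Theta')\Vdash G'(\bar a)$. Either $G'$ is $\top$ or it is smaller than $D$. In both cases $w'\Vdash U_n(\Theta',G'(\bar a))$ for some $n$. With $\bar a$ as witnesses,
\[
w'\Vdash\exists\bar x(\bar s(\bar x)\approx\bar s(\bar a)\wedge U_n(\Theta',G'(\bar x))).
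\]
Since $D\in\Theta'$, this is a disjunct of $U_{n+1}(\Theta',p(\bar s(\bar a)))$. Hence $(w',\Theta')\Vdash p(\bar s(\bar a))$.

2. Atoms and constraints were dealt with before the lemma. The other cases are as follows.
\begin{itemize}
\item $G_1\wedge G_2$. Take the larger of the two indices given by the induction hypothesis, and use Lemma \ref{basic}(2).
\item $G_1\vee G_2$ and $\exists xG_1$. Apply the induction hypothesis to a forced disjunct or instance.
\item $D\La G_1$. By item 1 for $D$, the world $(w,\Theta\cup\{D\})$ forces $D$. So it forces $G_1$. Then $w$ forces some $U_n(\Theta\cup\{D\},G_1)$, which is $U_n(\Theta,G)$.
\item $C\La G_1$. If $v\geq w$ and $v\Vdash C$, then $(v,\Theta)\Vdash G_1$, so $v$ forces some $U_n(\Theta,G_1)$. By Lemma \ref{unif}, with $x$ a dummy variable, $n$ can be chosen independently of $v$. Then $w\Vdash C\La U_n(\Theta,G_1)$.
\item $\forall xG_1$. For $v\geq w$ and $a\in K_v$ we have $(v,\Theta)\Vdash G_1(a)$, so $v$ forces some $U_n(\Theta,G_1(a))$. Lemma \ref{unif}, with $C\equiv\top$, gives an $n$ such that $w\Vdash\forall x\,U_n(\Theta,G_1)$.\qedhere
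\end{itemize}
\end{proof}

We can now describe all correct answers.

\begin{tho}[Unfolding]\label{unfold}
For every constraint system $\cC$, we have $\Delta;R\models_\cC G$ if and only if $R\vdash_\cC U_n(\Delta,G)$ for some $n$.
\end{tho}
\begin{proof}
The ``if'' part is Lemma \ref{basic}(3). Conversely, suppose that $R\nvdash_\cC U_n(\Delta,G)$ for all $n$. Add to the two-sorted language a constant $w$, and constants $\bar a$ for the free variables of $\Delta$, $R$ and $G$. Consider the classical theory which says:
\begin{itemize}
\item the structure is a Kripke $\Sigma$-structure and $\bar a$ lies in $K_w$;
\item $w$ forces $R(\bar a)$ and each sentence of $T$;
\item $w\nVdash U_n(\Delta,G)(\bar a)$, for each $n$.
\end{itemize}
Every finite part has a model, by Kripke's completeness theorem and Lemma \ref{basic}(2). By compactness the theory has a model, and hence a recursively saturated model $K$. The world $(w,\Delta(\bar a))$ of $K^*$ forces $T$ and $R(\bar a)$, since these are constraints. By Lemma \ref{truth} it forces $\Delta(\bar a)$ and does not force $G(\bar a)$. Thus $\Delta;R\not\models_\cC G$.
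\end{proof}

For classical systems, growing domains and fixed domains give the same correct answers.

\begin{coro}\label{classical}
Let $\cC$ be classical. Then $\Delta;R\models_\cC G$ iff $\Delta\models_MG\,[\bar a]$ for every classical model $M$ of $T$ and every $\bar a$ that satisfies $R$ in $M$.
\end{coro}
\begin{proof}
The ``only if'' part follows from the definitions. If $\Delta;R\not\models_\cC G$, then $R$ entails no $U_n(\Delta,G)$. By compactness there are a recursively saturated model $M$ of $T$ and a tuple $\bar a$ that satisfies $R$ and no $U_n(\Delta,G)$. View $M$ as a Kripke structure with one world $w$. Then $M^*$ is over $M$, and by Lemma \ref{truth} its world $(w,\Delta(\bar a))$ forces $\Delta(\bar a)$ but not $G(\bar a)$.
\end{proof}

In {\em CLP}, all goals, including those inside clauses, are built from atoms and constraints with $\wedge,\vee,\exists$. At a world of a structure over $M$, such a goal is forced iff it is classically true there, and so a forced clause is classically true there. Also, every classical expansion of $M$ is a one-world structure over $M$. By the corollary, for {\em CLP} over a classical system, $\models_\cC$ is therefore the classical consequence used by \citet{Mah87}.

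\section{A Goal Solving Procedure}\label{Solve}

A state of our procedure is a constraint in which some positive positions still hold unsolved goals. Quantifiers stay where they arise, and alternatives are kept side by side.

\begin{de}
A {\em task} is a pair $\tk{\Delta,G}$. {\em States} are generated by
\[
\cS::=C\mid\tk{\Delta,G}\mid\cS_1\wedge\cS_2\mid\cS_1\vee\cS_2\mid C\La\cS\mid\exists x\,\cS\mid\forall x\,\cS .
\]
The {\em answer} $\ans(\cS)$ is the constraint obtained by replacing each task of $\cS$ by $\bot$.
\end{de}

\begin{de}[Transformation of states]\label{rules}
A step rewrites one occurrence of a task by one of these rules.
\[
\begin{array}{rlcll}
\mbox{\it i)}&\tk{\Delta,G_1\wedge G_2}&\to&\tk{\Delta,G_1}\wedge\tk{\Delta,G_2}\\
\mbox{\it ii)}&\tk{\Delta,G_1\vee G_2}&\to&\tk{\Delta,G_1}\vee\tk{\Delta,G_2}\\
\mbox{\it iii)}&\tk{\Delta,D\La G}&\to&\tk{\Delta\cup\{D\},G}\\
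\mbox{\it iv)}&\tk{\Delta,C\La G}&\to&C\La\tk{\Delta,G}\\
\mbox{\it v)}&\tk{\Delta,\exists xG}&\to&\exists x\tk{\Delta,G}&(x\mbox{ not free in }\Delta)\\
\mbox{\it vi)}&\tk{\Delta,\forall xG}&\to&\forall x\tk{\Delta,G}&(x\mbox{ not free in }\Delta)\\
\mbox{\it vii)}&\tk{\Delta,C}&\to&C\\
\mbox{\it viii)}&\tk{\Delta,A}&\to&\bigvee_B\tk{\Delta,B}&(B\mbox{ a body for }A\mbox{ in }\Delta)
\end{array}
\]
A {\em derivation} of $G$ from $\Delta$ is a finite or infinite sequence of states $\cS_0,\cS_1,\dots$ linked by steps, with $\cS_0=\tk{\Delta,G}$. It is {\em fair} if every occurrence of a task is eventually rewritten.
\end{de}

Always rewriting an oldest task gives a fair derivation. Since tasks occur only positively, filling their positions with weaker constraints gives a weaker constraint. We call this property {\em positivity}. It implies $\ans(\cS_i)\vdash\ans(\cS_{i+1})$.

\begin{ex}
Every fair derivation for the abs example terminates. Its last state is equivalent to $\forall x\exists y((x\geq0\wedge y\approx x)\vee(x<0\wedge y\approx-x))$, which is valid in $\cR$. \hfill$\Box$
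\end{ex}

\subsection{Soundness}

Computed answers never go beyond the unfoldings.

\begin{lemm}\label{below}
In any derivation of $G$ from $\Delta$, $\ans(\cS_i)\vdash U_i(\Delta,G)$ for all $i$.
\end{lemm}
\begin{proof}
Let $\cS^{(n)}$ result from $\cS$ by replacing each task $\tk{\Theta,H}$ by $U_n(\Theta,H)$. For a rule $\tk{\Theta,H}\to\cS'$, the constraint $\cS'^{(n)}$ is $U_n(\Theta,H)$ in cases {\it i)--vii)} and $U_{n+1}(\Theta,H)$ in case {\it viii)}. By Lemma \ref{basic}(2) and positivity, $\cS_{j+1}^{(n)}\vdash\cS_j^{(n+1)}$. Therefore $\ans(\cS_i)\vdash\cS_i^{(0)}\vdash\cS_0^{(i)}=U_i(\Delta,G)$.
\end{proof}

\begin{tho}[Soundness]\label{sound}
If $\cS_i$ occurs in a derivation of $G$ from $\Delta$, then $\Delta;\ans(\cS_i)\models_\cC G$.
\end{tho}
\begin{proof}
Combine Lemmas \ref{below} and \ref{basic}(3).
\end{proof}

\subsection{Completeness}

Conversely, a fair derivation eventually covers each unfolding.

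\begin{lemm}\label{above}
For every fair derivation of $G$ from $\Delta$ and every $n$, there is an $i$ with $U_n(\Delta,G)\vdash\ans(\cS_i)$.
\end{lemm}
\begin{proof}
By induction on $(n,G)$. If $n=0$ and $G$ is an atom, the unfolding is $\bot$. Otherwise, by fairness there is a first step, and it produces a state $\cS_1$ with finitely many tasks $\tk{\Theta_j,H_j}$. The constraint $U_n(\Delta,G)$ results from $\cS_1$ by replacing these tasks by $U_m(\Theta_j,H_j)$. Here $m=n-1$ if $G$ is an atom, and otherwise $m=n$ and each $H_j$ is smaller than $G$.

The later steps inside the position of the $j$-th task form a fair derivation of $H_j$ from $\Theta_j$. By the induction hypothesis, $U_m(\Theta_j,H_j)$ entails the answer of the substate at that position at some stage, and hence at all later stages. Take a stage that is late enough for all $j$, and use positivity.
\end{proof}

\begin{tho}[Completeness]\label{complete}
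Let $\cC$ be any constraint system as in Section \ref{Syntax}, and suppose $\Delta;R_0\models_\cC G$. Then every fair derivation of $G$ from $\Delta$ contains a state $\cS_i$ such that $R_0\vdash_\cC\ans(\cS_i)$. In particular, if $R_0$ is satisfiable, so is this answer.
\end{tho}
\begin{proof}
Theorem \ref{unfold} gives an $n$ with $R_0\vdash_\cC U_n(\Delta,G)$. Apply Lemma \ref{above}.
\end{proof}

Every rule of $\UC$ (recalled below) is intuitionistically valid over $T$. So Theorem \ref{complete} applies whenever the hypothesis of $(\star)$ holds. The abs example and Example \ref{cover} show that it applies strictly more often. For {\em CLP} programs, the disjunctions created by unfolding can be moved outwards through $\wedge$ and $\exists$, which gives a finite disjunction of ordinary answers as in Maher's theorem. In general they cannot be moved through $\forall$.

\subsection{The prenex procedure}\label{Pren}

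We now determine what the unchanged rules of \citet{LNR} can compute. We first recall their definitions.

The calculus $\UC$ derives sequents $\Delta;\Gamma\vdash_\UC G$, where $\Gamma$ is a finite set of constraints. A constraint goal $C$ is derived when $\Gamma\vdash_\cC C$. An atom is derived from any one of its bodies in $\Delta$. For $\wedge$, $\vee$, $\La$ and $\forall$ there are the usual right rules; the antecedent of an implication is added to $\Delta$ if it is a clause and to $\Gamma$ if it is a constraint. Finally, $\Delta;\Gamma\vdash_\UC\exists xG$ is derived from $\Delta;\Gamma,C\vdash_\UC G$ and $\Gamma\vdash_\cC\exists xC$, where $x$ is not free in $\Delta,\Gamma$.

A {\em prenex state} $\Pi[S\,\Box\,\cG]$ consists of a quantifier prefix $\Pi$, a constraint $S$ and a multiset $\cG$ of triples $\tk{\Theta,C,H}$. A step selects one triple and acts according to its goal $H$.
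\begin{enumerate}
\item[\it i)] For $H_1\wedge H_2$, it replaces the triple by $\tk{\Theta,C,H_1}$ and $\tk{\Theta,C,H_2}$.
\item[\it ii)] For $H_1\vee H_2$, it replaces $H$ by one of $H_1,H_2$.
\item[\it iii)] For $D\La H_1$, it replaces the triple by $\tk{\Theta\cup\{D\},C,H_1}$.
\item[\it iv)] For $C'\La H_1$, it replaces the triple by $\tk{\Theta,C\wedge C',H_1}$.
\item[\it v)] For $\exists xH_1$, it appends $\exists y$ to $\Pi$, with $y$ new, and replaces $H$ by $H_1[y/x]$.
\item[\it vi)] For $\forall xH_1$, it does the same with $\forall y$.
\item[\it vii)] For a constraint $H$, it removes the triple and replaces $S$ by $S\wedge(C\La H)$, provided $\Pi(S\wedge(C\La H))$ is satisfiable.
\item[\it viii)] For an atom $H$, it replaces $H$ by one of its bodies in $\Theta$.
\end{enumerate}
A {\em resolution} of $G$ from $\Delta$ leads from $[\top\,\Box\,\tk{\Delta,\top,G}]$ to a state $\Pi[S\,\Box\,\emptyset]$. Its answer is $\Pi S$.

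The {\em reading} of a prenex state is the formula
\[
\Pi\Big(S\wedge\bigwedge_{\tk{\Theta,C,H}\in\cG}\big({\textstyle\bigwedge}\Theta\wedge C\La H\big)\Big).
\]
The soundness of the procedure can be put in the following form, which is checked in the Appendix.

\begin{lemm}\label{reading}
In each prenex step, the reading of the new state intuitionistically entails that of the old one. In particular, $\Delta,R\vdash G$ for the answer $R$ of any resolution of $G$ from $\Delta$.
\end{lemm}

We next separate the choice of alternatives from the movement of quantifiers.

\begin{de}
The sets $\Pl(\Delta,G)$ of {\em plain answers} are the least sets of constraints such that:
\begin{itemize}
\item $C\in\Pl(\Delta,C)$;
\item if $R_1\in\Pl(\Delta,G_1)$ and $R_2\in\Pl(\Delta,G_2)$, then $R_1\wedge R_2\in\Pl(\Delta,G_1\wedge G_2)$;
\item $\Pl(\Delta,G_i)\subseteq\Pl(\Delta,G_1\vee G_2)$ for $i=1,2$, and $\Pl(\Delta\cup\{D\},G)\subseteq\Pl(\Delta,D\La G)$;
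\item if $R\in\Pl(\Delta,G)$, then $(C\La R)\in\Pl(\Delta,C\La G)$, and $QxR\in\Pl(\Delta,QxG)$ for $Q\in\{\exists,\forall\}$ and $x$ not free in $\Delta$;
\item $\Pl(\Delta,B)\subseteq\Pl(\Delta,A)$ for each body $B$ for $A$ in $\Delta$.
\end{itemize}
\end{de}

An induction on proofs, also given in the Appendix, relates these sets to $\UC$.

\begin{lemm}\label{ucplain}
If $\Delta;\Gamma\vdash_\UC G$, then $\Gamma\vdash_\cC R$ for some $R\in\Pl(\Delta,G)$.
\end{lemm}

To move quantifiers into the prefix we need a further principle. We say that $\cC$ satisfies {\em independence of premise} (IP) if
\[
C\La\exists xC'\ \vdash_\cC\ \exists x(C\La C')
\]
for all constraints $C,C'$ with $x$ not free in $C$. Every classical system satisfies IP.

\begin{lemm}\label{plainres}
Suppose that $\cC$ satisfies IP and that $R\in\Pl(\Delta,G)$ is satisfiable. Then some resolution of $G$ from $\Delta$ has an answer that is $\cC$-equivalent to $R$.
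\end{lemm}
\begin{proof}
We attach to each triple $t=\tk{\Theta,C_t,H}$ a constraint $R_t\in\Pl(\Theta,H)$, together with a finite tree that generates it. The invariant is that
\[
\Pi\Big(S\wedge\bigwedge_{t\in\cG}(C_t\La R_t)\Big)\quad\mbox{is $\cC$-equivalent to }R.
\]
The initial triple carries $R$. While $\cG$ is not empty, select any triple and perform the step that matches the last rule of its tree, with the same disjunct or body. Attach the immediate subtrees to the new triples. In steps {\it v)} and {\it vi)}, take a variable $y$ that occurs nowhere so far, and rename $x$ to $y$ in the subtree.

Steps {\it ii)}, {\it iii)}, {\it vii)} and {\it viii)} leave the displayed formula unchanged, up to the arrangement of conjuncts. Steps {\it i)}, {\it iv)}, {\it v)} and {\it vi)} replace a subformula as follows, where $X$ collects the other conjuncts and $y$ is not free in $X$ or $C$:
\[
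\begin{array}{lcl}
C\La R_1\wedge R_2&\mbox{by}&(C\La R_1)\wedge(C\La R_2),\\
C\La(C'\La R_1)&\mbox{by}&C\wedge C'\La R_1,\\
X\wedge(C\La Qy\,R_1)&\mbox{by}&Qy\,(X\wedge(C\La R_1)).
\end{array}
\]
These are intuitionistic equivalences, except for the last with $Q=\exists$, which is a $\cC$-equivalence by IP. In step {\it vii)}, the invariant shows that $R$ entails the constraint whose satisfiability is tested, so the step is allowed. The total size of the attached trees decreases at each step. Hence $\cG$ becomes empty, and then $\Pi S$ is $\cC$-equivalent to $R$.
\end{proof}

\begin{tho}\label{ip}
A constraint system $\cC$ as in Section \ref{Syntax} satisfies $(\star)$ for all $\Delta$, $G$ and $R_0$ if and only if it satisfies IP.
\end{tho}
\begin{proof}
Assume IP and the hypotheses of $(\star)$. By Lemma \ref{ucplain}, $R_0$ entails a plain answer, which is therefore satisfiable. Lemma \ref{plainres} gives the resolution.

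Conversely, assume $(\star)$ and let $C'(x)$ be a constraint, possibly with other free variables. Put
\[
D\equiv\forall x(C'(x)\La p(x)),\qquad G\equiv(\exists xC'(x))\La\exists x\,p(x).
\]
The body $\exists z(z\approx x\wedge C'(z))$ for $p(x)$ is a constraint entailed by $C'(x)$. The rule for $\exists$, with the constraint $C'(x)$, followed by the rule for $\La$, gives $\{D\};\top\vdash_\UC G$. So some resolution has an answer $R$ with $\vdash_\cC R$. Its first two steps must be {\it iv)} and {\it v)}. By Lemma \ref{reading},
\[
R\vdash\exists y\big(D\wedge(\exists xC'(x))\La p(y)\big).
\]
Derivability is preserved when each atom $p(t)$ is replaced by $C'(t)$. This leaves $R$ unchanged and makes $D$ provable. Hence $\vdash_\cC\exists y((\exists xC'(x))\La C'(y))$. For such a $y$, the assumption $C\La\exists xC'(x)$ yields $C\La C'(y)$. This proves IP.
\end{proof}

The original proof of $(\star)$ uses IP in the existential case of its Lemma 5.4. There $R\vdash_\cC\exists w(R\wedge(C\La C_1))$ is inferred from $R,C\vdash_\cC\exists wC_1$. The classical systems for which that paper was mainly intended are not affected.

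It remains to make the prenex procedure reason by cases. We adapt the familiar definition of disjunction by an existential quantifier in intuitionistic arithmetic. Assume $\vdash_\cC\exists u\exists v\,\neg(u\approx v)$. For $u,v$ not free in $F_1,F_2$, put
\[
F_1\oplus F_2\ \equiv\ \exists u\exists v\big((u\approx v\vee\neg(u\approx v))\wedge(u\approx v\La F_1)\wedge(\neg(u\approx v)\La F_2)\big).
\]
Over $T$ this is equivalent to $F_1\vee F_2$. It implies $F_1\vee F_2$ by cases on its first conjunct. It follows from $F_1$ by taking equal witnesses, and from $F_2$ by taking distinct ones. If $F_1$ and $F_2$ are goals, so is $F_1\oplus F_2$. Solving it leaves the choice between them to the constraint solver.

For a goal or clause $F$, let $F^\circ$ result from replacing $\vee$ by $\oplus$ everywhere outside constraints. Given $\Delta$ and $G$, let $E$ consist of the two clauses
\[
\forall\bar x(\bot\La p(\bar x)),\qquad\forall\bar x\big((p(\bar x)\oplus p(\bar x))\La p(\bar x)\big)
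\]
for each program predicate $p$ of $\Delta$ or $G$. These clauses are intuitionistically valid. Put $\Theta^+=\{D^\circ\mid D\in\Theta\}\cup E$. Then $\Delta^+$ and $G^\circ$ are equivalent over $T$ to $\Delta$ and $G$, and their total size is linear in that of $\Delta$ and $G$.

\begin{lemm}\label{simul}
Assume $\vdash_\cC\exists u\exists v\,\neg(u\approx v)$, and let $\Theta$ and $H$ use only program predicates of $\Delta$ or $G$. Then each $U_n(\Theta,H)$ is $\cC$-equivalent to a member of $\Pl(\Theta^+,H^\circ)$.
\end{lemm}
\begin{proof}
By induction on $(n,H)$. For constraints, conjunctions, implications and quantifiers, the definitions of $U_n$ and $\Pl$ perform the same operation. For a disjunction that is not a constraint, note that $R_i\in\Pl(\Theta^+,H_i^\circ)$ for $i=1,2$ gives $R_1\oplus R_2\in\Pl(\Theta^+,H_1^\circ\oplus H_2^\circ)$.

Let $H\equiv p(\bar t)$. The first clause of $E$ for $p$ gives the plain answer $\exists\bar x(\bar x\approx\bar t\wedge\bot)$, which is equivalent to $\bot$. This settles $n=0$. For $n=m+1$, let $B_1(\bar t),\dots,B_k(\bar t)$ be the bodies given by the clauses of $\elab(\Theta)$ with head predicate $p$. Each $B_j(\bar t)^\circ$ is a body for $p(\bar t)$ in $\Theta^+$. So the induction hypothesis gives, for all $j$ and all $\bar t$:
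\[
U_m(\Theta,B_j(\bar t))\mbox{ is $\cC$-equivalent to a member of }\Pl(\Theta^+,p(\bar t)).\tag{$\dagger$}
\]
We show by induction on $j\leq k$, for all $\bar t$ at once, that the same is true of $V_j(\bar t)=\bigvee_{i\leq j}U_m(\Theta,B_i(\bar t))$. For $j=0$ this is again the case of $\bot$. For $j+1$, take new variables $\bar x$. By the inner induction hypothesis and $(\dagger)$, there are $R_1,R_2\in\Pl(\Theta^+,p(\bar x))$ that are $\cC$-equivalent to $V_j(\bar x)$ and $U_m(\Theta,B_{j+1}(\bar x))$ respectively. The second clause of $E$ for $p$ gives
\[
\exists\bar x(\bar x\approx\bar t\wedge(R_1\oplus R_2))\in\Pl(\Theta^+,p(\bar t)).
\]
By Lemma \ref{basic}(1) this constraint is $\cC$-equivalent to $V_{j+1}(\bar t)$. Finally, $V_k(\bar t)=U_n(\Theta,H)$.
\end{proof}

\begin{tho}[Completeness of the prenex procedure]\label{prenex}
Suppose that $\cC$ satisfies IP and that $\vdash_\cC\exists u\exists v\,\neg(u\approx v)$. Let $R_0$ be satisfiable. Then $\Delta;R_0\models_\cC G$ if and only if some resolution of $G^\circ$ from $\Delta^+$ has an answer $R$ with $R_0\vdash_\cC R$.
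\end{tho}
\begin{proof}
If $\Delta;R_0\models_\cC G$, then by Theorem \ref{unfold} and Lemma \ref{simul}, $R_0$ entails a member of $\Pl(\Delta^+,G^\circ)$. That member is satisfiable, so Lemma \ref{plainres} applies. Conversely, Lemma \ref{reading} gives $\Delta^+,R\vdash G^\circ$, and hence $T,\Delta,R_0\vdash G$.
\end{proof}

\section{Intended Domains}\label{Dom}

Example \ref{arch} shows that a goal may be valid over the intended structure and still have no satisfiable computed answer. We now characterize the structures over which no valid instance of a goal is missed.

\begin{de}
Goal solving is {\em complete for} a classical $\Sigma$-structure $M$ if, whenever $\Delta\models_MG\,[\bar a]$, every fair derivation of $G$ from $\Delta$ reaches an answer that is true of $\bar a$ in $M$.
\end{de}

By Lemmas \ref{below} and \ref{above}, the conclusion says exactly that $\bar a$ satisfies some $U_n(\Delta,G)$. For a tuple $\bar a$, fix variables $\bar y$ of the same length. Let $\tp(\bar a)$ be the set of constraints $C(\bar y)$ true of $\bar a$, and let $\Val(\bar a)$ be the set of goals $G(\bar y)$ with $\emptyset\models_MG\,[\bar a]$. We identify formulas with their codes.

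\subsection{Classical formulas as goals}

Reserve a program predicate $f$ of arity 0, and write $\nf F$ for $F\La f$. Let $\varphi$ be a classical formula over $\Sigma$ and the other program predicates, written with $\neg,\wedge,\forall$. Its G\"odel--Gentzen translation is given by
\[
\alpha^f=\nf\nf\alpha\ \ (\alpha\mbox{ atomic}),\quad(\neg\varphi)^f=\nf\varphi^f,\quad(\varphi\wedge\psi)^f=\varphi^f\wedge\psi^f,\quad(\forall x\varphi)^f=\forall x\,\varphi^f.
\]
For atomic $\alpha$, the formula $\nf\alpha$ is both a goal and a clause. The formulas that are both are closed under $\nf$, $\wedge$ and $\forall$. So $\varphi^f$ is a goal. An induction on $\varphi$ also gives $\nf\nf\varphi^f\vdash\varphi^f$, since $\nf\nf\nf F\vdash\nf F$ and $\nf\nf$ can be pushed inside $\wedge$ and $\forall$.

The next lemma is a standard construction of a generic model.

\begin{lemm}\label{generic}
Let $\bar a$ be a tuple in $M$.
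\begin{enumerate}
\item If some classical expansion of $M$ falsifies $\varphi(\bar a)$, then $\varphi^f\notin\Val(\bar a)$.
\item If $\varphi^f\notin\Val(\bar a)$, then some elementary substructure $M_0$ of $M$ containing $\bar a$ has a classical expansion that falsifies $\varphi(\bar a)$.
\end{enumerate}
\end{lemm}
\begin{proof}
1. Use the expansion as a single world, with $f$ false.

2. Take a Kripke structure over $M$ with a world $w_0\nVdash\varphi^f(\bar a)$. Pass to a countable elementary substructure, in the two-sorted sense, that contains $w_0$ and $\bar a$. It is a Kripke structure over a countable elementary substructure $M_0$ of $M$, and still $w_0\nVdash\varphi^f(\bar a)$. From $\nf\nf\psi^f\vdash\psi^f$ we obtain:
\[
\mbox{if }w\nVdash\psi^f\mbox{, then some }w'\geq w\mbox{ forces }\nf\psi^f\mbox{ and does not force }f.\tag{$\ddagger$}
\]
List the classical sentences with parameters in $M_0$ as $\psi_1,\psi_2,\dots$. We build worlds $w_1\leq w_2\leq\cdots$, none of which forces $f$. Obtain $w_1$ by applying $(\ddagger)$ to $w_0$ and $\varphi(\bar a)$. Given $w_i$, there are three cases.
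\begin{itemize}
\item If $w_i\Vdash\psi_i^f$, put $w_{i+1}=w_i$.
\item Otherwise, if $\psi_i\equiv\forall x\chi$, there is $b\in M_0$ with $w_i\nVdash\chi^f(b)$, because the domain is constant. Obtain $w_{i+1}$ by applying $(\ddagger)$ to $\chi(b)$.
\item Otherwise, obtain $w_{i+1}$ by applying $(\ddagger)$ to $\psi_i$.
\end{itemize}
In the last two cases $w_{i+1}\Vdash\nf\psi_i^f$.

Call $\psi$ {\em accepted} if some $w_i$ with $i\geq1$ forces $\psi^f$. At least one of $\psi,\neg\psi$ is accepted, by construction. Not both are, since no $w_i$ forces $f$. A conjunction is accepted iff both conjuncts are. If $\forall x\chi$ is accepted, so are all $\chi(b)$; if it is not, then some $\neg\chi(b)$ is accepted. An atomic $\Sigma$-sentence true in $M_0$ is accepted, and so is the negation of a false one. Expand $M_0$ by making $p(\bar b)$ true iff it is accepted. By induction, a sentence is true in this expansion iff it is accepted. In particular $\neg\varphi(\bar a)$ is true.
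\end{proof}

As a first consequence, Theorems \ref{complete} and \ref{prenex} also cover classical consequence for arbitrary first-order formulas.

\begin{coro}
Let $\cC$ be classical. Then $\varphi$ follows classically from $T$ and a constraint $R$ iff $\emptyset;R\models_\cC\varphi^f$.
\end{coro}
\begin{proof}
Combine Corollary \ref{classical} with Lemma \ref{generic}, noting that $T$ and $R(\bar a)$ pass to elementary substructures that contain $\bar a$.
\end{proof}

\subsection{Completeness and recursive saturation}

We use two classical results.
\begin{enumerate}
\item[(CV)] Let $\Xi$ be an r.e.\ set of classical sentences in a finite signature, with only infinite models. Then there is a single sentence $\kappa$, with additional predicates, such that the models of $\Xi$ are exactly the reducts of the models of $\kappa$. This is due to \citet{CV58}, who strengthened a theorem of \citet{Kle52}. Function symbols and constants are covered by passing to their graphs.
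\item[(NF)] For $X\subseteq\mathbb N$, let $P_X$ be the set of $e$ such that the $e$-th oracle machine halts with oracles $X$ and $Y$ for every infinite $Y\subseteq\mathbb N$. Every $\Pi^1_1(X)$ set is many-one reducible to $P_X$. This is Kleene's normal form theorem \citep[Ch.~16]{Rog67}, with functions coded by the gaps of infinite sets.
\end{enumerate}
The use of (CV) to express a type by one sentence is taken from the usual proof that resplendent structures are recursively saturated; see \citet{BS76}.

\begin{lemm}\label{hard}
Let $\Sigma$ be finite, and suppose that $M$ is not recursively saturated. Then there is a tuple $\bar a$ such that every $\Pi^1_1(\tp(\bar a))$ set is many-one reducible to $\Val(\bar a)$.
\end{lemm}
\begin{proof}
Let $\gamma_0(\bar x,\bar a),\gamma_1(\bar x,\bar a),\dots$ be a computable list of formulas that is not realized in $M$, although each finite part is. Then $M$ is infinite. Let $\delta_i(\bar y)$ be the constraint with code $i$, in an effective numbering of the constraints in $\bar y$, and let $X=\tp(\bar a)$.

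Add to $\Sigma$ constants $\bar c$ for $\bar a$, unary predicates $N,Z,I$, a binary predicate $\prec$ and a predicate $J(\bar x,z)$. Let $\nu_n(z)$ say that $z$ is in $N$ and has exactly $n$ $\prec$-predecessors in $N$. Let $\theta_e$ be $\forall z(I(z)\leftrightarrow\nu_e(z))$. Write $F^1$ for $F$ and $F^0$ for $\neg F$. The set $\Xi$ consists of the following classical sentences.
\begin{enumerate}
\item[(a)] $\prec$ is a strict linear order on $N$, and $\exists z\,\nu_n(z)$ for each $n$.
\item[(b)] For each $z$ in $N$ there is $\bar x$ such that $J(\bar x,z')$ for all $z'\prec z$ in $N$.
\item[(c)] $\forall z\forall\bar x(\nu_n(z)\wedge J(\bar x,z)\La\gamma_n(\bar x,\bar c))$, for each $n$.
\item[(d)] For each $z$ in $N$ there is $z'\succ z$ in $N$ with $Z(z')$.
\item[(e)] The sentence
\[
\neg\Big(\theta_e\wedge\bigwedge_{i<|\sigma|}\delta_i(\bar c)^{\sigma(i)}\wedge\bigwedge_{j<|\tau|}\big(\exists z(\nu_j(z)\wedge Z(z))\big)^{\tau(j)}\Big)
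\]
for all $e$ and all binary strings $\sigma,\tau$ such that machine $e$ halts with all questions to its two oracles answered by $\sigma$ and $\tau$ respectively.
\end{enumerate}
This set is r.e.\ and has only infinite models. Take $\kappa$ from (CV). Regard all new predicates as program predicates. Let $\varphi_e(\bar y)$ be $\neg(\kappa\wedge\theta_e)$ with $\bar y$ in place of $\bar c$. The goal $\varphi_e^f$ is computable from $e$, so by (NF) it suffices to prove
\[
e\in P_X\quad\mbox{iff}\quad\varphi_e^f\in\Val(\bar a).
\]

Suppose $e\notin P_X$, as witnessed by an infinite set $Y$. Interpret $\bar c$ as $\bar a$, and $N$ as a sequence $z_0\prec z_1\prec\cdots$ of distinct elements of $M$. Put $Z=\{z_n\mid n\in Y\}$ and $I=\{z_e\}$, and let $J(\bar b,z_n)$ hold iff $\gamma_n(\bar b,\bar a)$ does. Then (a), (c) and (d) are clear. Axiom (b) holds because each finite part of the list is realized. Axioms (e) hold because $\theta_{e'}$ is false for $e'\neq e$ and machine $e$ does not halt with $X$ and $Y$. By (CV), a further expansion satisfies $\kappa\wedge\theta_e$. By Lemma \ref{generic}(1), $\varphi_e^f\notin\Val(\bar a)$.

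Suppose now $\varphi_e^f\notin\Val(\bar a)$. By Lemma \ref{generic}(2), some elementary substructure $M_0$ containing $\bar a$ has an expansion that satisfies $\kappa\wedge\theta_e$, with $\bar c$ interpreted as $\bar a$. This expansion satisfies $\Xi$. Let $z_n$ be the unique element that satisfies $\nu_n$. Any other element of $N$ would lie above all the $z_n$. By (b) and (c), some tuple would then satisfy all $\gamma_n(\bar x,\bar a)$ in $M_0$, and hence in $M$, which is impossible. So $N=\{z_n\mid n\in\mathbb N\}$, and $Y=\{n\mid Z(z_n)\}$ is infinite by (d). Also, $\delta_i(\bar a)$ holds in $M_0$ iff $i\in X$. If machine $e$ halted with $X$ and $Y$, long enough initial segments of these oracles would contradict (e). Thus $e\notin P_X$.
\end{proof}

\begin{tho}[Intended Domains]\label{dich}
Let $M$ be a structure for a finite signature $\Sigma$. The following are equivalent.
\begin{enumerate}
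\item $M$ is recursively saturated.
\item Goal solving is complete for $M$.
\item For every tuple $\bar a$, the set $\Val(\bar a)$ is r.e.\ relative to $\tp(\bar a)$.
\end{enumerate}
If they fail, then $\Val(\bar a)$ is $\Pi^1_1(\tp(\bar a))$-hard for some $\bar a$. If they hold, and $\Delta\models_MG\,[\bar a]$ for all solutions $\bar a$ of a constraint $R_0$, then every fair derivation of $G$ from $\Delta$ reaches one answer that is true of all these solutions.
\end{tho}
\begin{proof}
$1\La2$. View $M$ as a Kripke structure with one world $w$, and let $\Delta\models_MG\,[\bar a]$. The structure $M^*$ is over $M$. By Lemma \ref{truth}(1), its world $(w,\Delta(\bar a))$ forces $\Delta(\bar a)$, and hence $G(\bar a)$. By Lemma \ref{truth}(2), $\bar a$ satisfies some $U_n(\Delta,G)$.

$2\La3$. By item 2 and Lemma \ref{basic}(3), $G\in\Val(\bar a)$ iff $U_n(\emptyset,G)\in\tp(\bar a)$ for some $n$.

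$3\La1$. This and the hardness claim follow from Lemma \ref{hard}, since for every $X$ some $\Pi^1_1(X)$ set is not r.e.\ in $X$.

For the last claim, item 2 shows that the r.e.\ set $\{R_0\}\cup\{\neg U_n(\Delta,G)\mid n\in\mathbb N\}$ is not realized in $M$. By item 1 and Lemma \ref{basic}(2), one $U_n(\Delta,G)$ holds of all solutions of $R_0$. Apply Lemma \ref{above}.
\end{proof}

Finite structures, the orders $(\mathbb Q,<)$ and $(\mathbb R,<)$, and the field of complex numbers are $\omega$-saturated, so goal solving is complete for them. The ordered field of real numbers omits the set $\{x>n\mid n\in\mathbb N\}$, which has no parameters. So its valid closed goals form a $\Pi^1_1$-hard set, and no effective extension of the procedure can be sound and complete for it.

\section{Conclusions and Future Work}\label{Concl}

For first-order $\HH(\cC)$ over a first-order constraint theory, every logically correct answer is covered by one computed answer, and any fair derivation finds it. Under independence of premise and the existence of two distinct elements, the original transformations find such an answer for each satisfiable correct one, after a linear translation. For a fixed domain of finite signature, our procedure is complete whenever any sound effective procedure with a constraint oracle is.

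The closest work is the line begun by \citet{LNR}. \citet{LN01} extended the calculus and the procedure to higher-order formulas. \citet{GN04} gave fixed point semantics for $\HH(\cC)$, and \citet{LiN07} gave a Kripke semantics for the higher-order language. Those semantics are designed to agree with the existing calculi. Here the ordinary Kripke semantics is fixed in advance, and it validates more than $\UC$ does. \citet{JNS05} combine hereditary Harrop formulas with concurrent constraint programming, and give a sound and complete operational reading of sequents in a larger fragment of intuitionistic logic. Our question is the synthesis of a single answer, using case distinctions that the program does not supply.

For Horn clauses, \citet{OW19} prove refutational completeness at higher order, and \citet{WER26} prove it for fair forward and backward strategies. Neither setting has hypothetical or universal goals. The $\Pi^1_1$-hardness of classical validity with uninterpreted symbols is known for particular domains, including arithmetic ones \citep{Hal91,HVW17} and term algebras \citep{KRV17}. What Theorem \ref{dich} adds is the exact boundary for goal solving, over all structures of finite signature.

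Three questions remain. We have not treated higher-order formulas, or constraint languages that are not closed under all first-order operations. We have also said nothing about efficiency. Answers can grow exponentially with the depth of unfolding, so an implementation would have to simplify states as it goes.

\appendix
\section*{Appendix}

\subsection*{Proofs of results from Section \ref{Sem}}

\begin{proof}[Proof of Lemma \ref{basic}]
Each item is proved by induction on $(n,G)$.

1. Choose bound variables away from the variables that $\sigma$ moves or introduces. Then $\sigma$ commutes with each defining equation for non-atomic goals. A body for $A$ in $\Delta$ has its free variables among those of $A$ and $\Delta$. The bodies for $A\sigma$ in $\Delta\sigma$ are exactly the goals $B\sigma$, where $B$ is a body for $A$ in $\Delta$. The induction hypothesis gives both claims.

2. Choose bound variables not free in $\Delta'$. The operations $\wedge$, $\vee$, $\exists x$, $\forall x$ and $C\La(\cdot)$ are monotone, and $\Delta\cup\{D\}\subseteq\Delta'\cup\{D\}$. This handles non-atomic goals. For an atom, the case $n=0$ is trivial. If $n>0$, each body $B$ in $\Delta$ is a body in $\Delta'$, and $U_{n-1}(\Delta,B)\vdash U_{m-1}(\Delta',B)$ by the induction hypothesis.

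3. Constraints are trivial. The cases $\wedge$, $\vee$, $C\La(\cdot)$, $\exists x$ and $\forall x$ follow by monotonicity under the assumptions $\Delta$, in which $x$ is not free. For $D\La G_1$, the induction hypothesis gives $\Delta,D,U_n(\Delta\cup\{D\},G_1)\vdash G_1$, and we discharge $D$. For an atom $A$, the case $n=0$ is the rule for $\bot$. If $n>0$, each body $B$ satisfies $\Delta,U_{n-1}(\Delta,B)\vdash B$ and $\Delta,B\vdash A$. We conclude by disjunction elimination.
\end{proof}

\subsection*{Proofs of results from Section \ref{Pren}}

\begin{proof}[Proof of Lemma \ref{reading}]
Quantifier prefixes preserve entailment, so we argue under the old prefix. Let $P$ be $\bigwedge\Theta\wedge C$ for the selected triple, and let $X$ collect the other conjuncts. Steps {\it i)}, {\it iii)} and {\it iv)} give an equivalent reading. Step {\it ii)} uses $H_i\vdash H_1\vee H_2$. Step {\it vii)} uses $C\La H\vdash P\La H$. Step {\it viii)} uses $\Theta,B\vdash H$ for a body $B$. Steps {\it v)} and {\it vi)} use
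\[
Qy\,(X\wedge(P\La H_1[y/x]))\ \vdash\ X\wedge(P\La Qx\,H_1),
\]
which is intuitionistically valid for both quantifiers, since $y$ is not free on the right. Finally, the reading of the last state of a resolution is equivalent to its answer, and that of the first state is equivalent to $\bigwedge\Delta\La G$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ucplain}]
By induction on the $\UC$-proof. For a constraint axiom take $R\equiv C$. The rules for atoms, $\vee$ and $D\La G_1$ do not change $\Gamma$, and we keep the plain answer of the premise. For $\wedge$, take the conjunction of the two plain answers. For $C\La G_1$, the premise gives $\Gamma,C\vdash_\cC R_1$, so $\Gamma\vdash_\cC C\La R_1$. For $\forall xG_1$, with $x$ not free in $\Delta,\Gamma$, the premise gives $\Gamma\vdash_\cC R_1$, so $\Gamma\vdash_\cC\forall xR_1$. For $\exists xG_1$, we have $\Gamma,C\vdash_\cC R_1$ and $\Gamma\vdash_\cC\exists xC$, with $x$ not free in $\Delta,\Gamma$. Hence $\Gamma\vdash_\cC\exists xR_1$.
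\end{proof}

\end{document}
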